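# PERSISTENCE OF EXCITATION FOR SELECTIVE STATE-SPACE MODELS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective State-Space Model (SSM), or a Linear Parameter-Varying (LPV) system, can be learned from one time series if the training signal is persistently exciting. This means that the Gram matrices $G_L$ of its scheduling-weighted regressors satisfy $\|G_L^{-1}\|_1\le K_Ge^{bL}$ with $b$ small. We ask whether this can be checked when the law of the signal is known exactly, and we show that it cannot. Let the input be white noise, and let the scheduling be a scalar in $\{-1,0,1\}$, obtained by applying a finite table to a sliding window of i.i.d. symbols. For every $\beta>0$, no algorithm separates the tables for which the bound holds with $b=\beta$ from those for which some $G_L$ is singular. PAC learnability from a given signal is therefore undecidable too. We also locate the boundary exactly. If the scheduling values are affinely independent, invertibility of all $G_L$ is decidable and implies an exponential bound. For every other finite spanning set of rational values, invertibility is $\Pi^0_1$-complete, existence of an exponential bound is $\Sigma^0_2$-complete, and the inverses can grow doubly exponentially.

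## 1 INTRODUCTION

A dynamical system can be learned from a time series only if the signal that drives it is rich enough, or *persistently exciting*. For linear systems, richness is read off the spectrum of the input (Ljung, 1999). In selective SSMs such as Mamba (Gu & Dao, 2024), and in LPV systems, the matrices vary with a scheduling signal. The output then involves products of scheduling values at many different times.

Anonymous (2027) recently proved a PAC bound for these models that allows correlated signals. Its excitation hypothesis concerns an infinite sequence of Gram matrices, and Remark B.2 of that paper leaves the hypothesis to be verified for each signal generator. We ask whether this verification is possible.

**Contribution.** We study generators given by a finite table, and we classify the problem according to the set of values that the scheduling may take. For the vertices of a simplex, which is the case of switched systems, we give a finite test. One additional value, placed anywhere, makes the problem undecidable. For scalar ternary scheduling, an algorithm cannot even tell signals that give a learning rate arbitrarily close to $N^{-1/2}$ from signals that make learning impossible.

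**Motivation for finite tables.** Undecidability would be unsurprising if the generator were an arbitrary program. Our generators forget their past completely after a known number of steps. Each $G_L$ is a computable rational matrix, and one can decide whether every pattern of values occurs. The difficulty thus lies in the excitation condition itself.

**Related work.** Petreczky & Bako (2011) give sufficient excitation conditions for switched systems, including one that requires all mode sequences to occur and the input to be suitably uncorrelated. The LPV conditions of Bamieh & Giarré (2002) and Verhoek et al. (2021) refer to a model class of fixed order. The finite-sample analyses of Rácz et al. (2025) and Sattar et al. (2025) use i.i.d. signals. Undecidability results such as that of Blondel & Tsitsiklis (2000) concern the system rather than the training signal. Learnability is known to be undecidable for set-theoretic reasons (Ben-David et al., 2019), and for hypothesis classes described by programs (Caro, 2023).

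The closest results we know come from quantum information. Positivity of matrix product operators is undecidable (Kliesch et al., 2014; De las Cuevas et al., 2016). So is the existence of an impossible sequence of quantum measurement outcomes, although the classical version is decidable (Eisert et al., 2012). Those reductions use cancellation in products of signed matrices. Our matrices are moment matrices of a classical process with finite dependence range, and we use a different mechanism.

We borrow several ideas. The step relation of a Turing machine is recognized by a finite automaton (Khoussainov & Nerode, 1995). Rewriting can be simulated by changing one symbol at a time (Wrochna, 2018). Computations can be encoded in ground states, as in Cubitt et al. (2015). Our positive result combines the subset construction for automata with a subspace recursion of the kind used in geometric control (Wonham, 1985).

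**Novelty of the paper.** To our knowledge, the following are new: **(1)** undecidability of persistence of excitation, **(2)** undecidability of learnability for a fixed model class and a finitely tabulated signal, **(3)** the classification of value sets, and **(4)** the worst-case order of growth of $G_L^{-1}$.

## 2 FROM DATA GENERATORS TO GRAM MATRICES

**Notation.** Random quantities are set in bold. The norm $\|\cdot\|_1$ of a matrix is its largest absolute column sum. We put $q=n_p+1$, $Q=\{0,\dots,n_p\}$ and $p_0=1$. A function of several vectors is *multi-affine* if it is affine in each of them. The classes $\Pi^0_1$ and $\Sigma^0_2$ consist of the properties of the form $\forall i\,R$ and $\exists j\,\forall i\,R$, with $R$ decidable.

### 2.1 Selective SSMs and their regressors

An affine LPV system (LPV-SSA) with scalar output has the form

$$
\begin{aligned}
\mathbf x[k+1]&=A(\mathbf p[k])\mathbf x[k]+B(\mathbf p[k])\mathbf u[k]+\mathbf w[k],\\
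\mathbf y[k]&=C(\mathbf p[k])\mathbf x[k]+D(\mathbf p[k])\mathbf u[k]+\mathbf v[k],
\end{aligned}\tag{1}
$$

where $A(p)=\sum_{i\in Q}p_iA_i$, and likewise for $B,C,D$. The scheduling takes values in $\mathcal P\subseteq[-1,1]^{n_p}$. System (1) is a selective SSM with input $(\mathbf p,\mathbf u)$. Appendix D treats the self-scheduled case $\mathbf p=\phi(\mathbf u)$.

The system is *$\rho$-stable* if $A(p)^TPA(p)\preceq\rho^2P$ on $\mathcal P$ for some $P\succ0$, where $0<\rho<1$. We always consider its stationary output.

The Markov parameters are $M_i=D_i$ and $M_{i_0\cdots i_{m-1}}=C_{i_0}A_{i_1}\cdots A_{i_{m-2}}B_{i_{m-1}}$ for $m\ge2$. They multiply the regressors

$$\mathbf z_{i_0\cdots i_{m-1}}[k]=\mathbf u[k-m+1]\prod_{j=0}^{m-1}\mathbf p_{i_j}[k-j].$$

Collect the regressors with $m\le L$ in a column $\mathbf Z_L[k]$, and the corresponding parameters in a row $\Theta_L$. The noise-free output is $\Theta_L\mathbf Z_L[k]+O(\rho^L)$. With $G_L=\mathbb E[\mathbf Z_L\mathbf Z_L^T]$, Assumption 4.5 of Anonymous (2027) requires

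$$G_L\succ0\quad\text{and}\quad\|G_L^{-1}\|_1\le K_Ge^{bL}\qquad\text{for all }L\ge1,\tag{2}$$

for some $K_G\ge1$ and $0\le b<\log(1/\rho)$. Let $b_*$ be the infimum of all $b\ge0$ for which (2) holds with some $K_G$. Put $b_*=\infty$ if there is no such $b$.

### 2.2 Finite-memory generators

A *$\mathcal P$-generator* consists of a finite set $\Xi$, a memory $r\ge0$ and a table $g:\Xi^{r+1}\to\mathbb Q^{n_u}\times\mathcal P$. It produces

$$(\mathbf u[k],\mathbf p[k])=g(\boldsymbol\xi[k-r],\dots,\boldsymbol\xi[k]),$$

where the $\boldsymbol\xi[k]$ are independent and uniform on $\Xi$. This is a shift register with $n_s=|\Xi|^r$ states. It forgets its state in $r$ steps, and its output map is Lipschitz because its domain is finite. Hence it belongs to the class $\mathcal S$ of generators admitted by Anonymous (2027).

The generator has *white input* if $\mathbf u$ is a sequence of independent fair signs, independent of $\mathbf p$. In that case

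$$G_L=\operatorname{diag}(\Gamma_1,\dots,\Gamma_L),\qquad \theta^T\Gamma_m\theta=\mathbb E\,F_\theta(\mathbf p[1],\dots,\mathbf p[m])^2,\tag{3}$$

where $F_\theta$ is the multi-affine function with monomial coefficients $\theta$.

### 2.3 Checking excitation: informal statement

**Theorem 2.1 (Informal theorem).** *Let $\mathcal P$ be a finite rational set that affinely spans $\mathbb R^{n_p}$. One can decide whether a $\mathcal P$-generator satisfies (2) for some $K_G,b$ if and only if $|\mathcal P|=n_p+1$. For $\mathcal P=\{-1,0,1\}$ and any $\beta>0$, one cannot distinguish $b_*\le\beta$ from $b_*=\infty$.*

Section 3 builds the generators, Section 4 lists the hypotheses, and Section 5 gives the precise statements.

## 3 CONSTRUCTING A SCHEDULING SIGNAL FROM A TURING MACHINE

Suppose $|\mathcal P|\ge n_p+2$. Choose an affinely independent set $\Sigma\subset\mathcal P$ of $q$ points, called *letters*, and a further point $*\in\mathcal P$. Write $*=\sum_{s\in\Sigma}\alpha_ss$ with $\sum_s\alpha_s=1$. At least two coefficients are nonzero. Name two such letters $\mathtt0$ and $\mathtt1$. In the ternary case, the names $\mathtt0,\mathtt1,*$ stand for the values $1,-1,0$.

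A multi-affine function is determined by its values on $\Sigma^m$, and these values are arbitrary. A *completion* of a word $y$ replaces each star by a letter. We have

$$F(y)=\sum_{x\text{ completes }y}\alpha(x\mid y)F(x),\tag{4}$$

where $\alpha(x\mid y)$ is the product of the coefficients of the inserted letters.

By (3), $\Gamma_m$ is singular exactly when a nonzero $F$ vanishes on all patterns of positive probability. Such an $F$ may be forced to vanish on other patterns too. In the ternary case, for example, $F(\mathtt{00})=2F(\mathtt0*)-F(\mathtt{01})$. We make chains of such deductions follow a computation.

**Step 1: a map on words.** Let $\mathsf T$ be a deterministic Turing machine that runs forever from a blank one-sided tape and has a distinguished *signal state*. Put

$$J(\mathsf T)=\{j\ge2:\ \mathsf T\text{ is in the signal state after }j-1\text{ steps}\}.$$

A *configuration* of size $j\ge2$ is a row of $j$ squares with three tracks. They hold a tape with one head and its state, a clock consisting of one marker, and a $j$-bit counter. Encode each square by $h$ letters from $\{\mathtt0,\mathtt1\}$.

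We define a length-preserving partial map $\tau$ on binary words, together with a *gain* $\gamma(w)\in\{1,2\}$. There are two versions, S (singular) and D (doubling).

- If the marker is not on the last square, $\tau$ performs one step of $\mathsf T$ and advances the marker. The gain is 1.
- If the marker is on the last square and the state is the signal state, $\tau$ *restarts*. It restores the blank tape and the initial state, and moves the head and marker to the first square. Version S keeps the counter and has gain 1. Version D increments the counter and has gain 2.
- In all other cases $\tau$ is undefined and the word is *dead*. A word is also dead if it encodes no configuration, if the head would leave the row, or if the counter would overflow.

For each value of the gain, the pairs $(w,\tau w)$, read in parallel, form a regular language computable from $\mathsf T$. Indeed, a machine step is a local change, a restart is a format check, and an increment needs one carry bit. The dead words are therefore regular as well.

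**Step 2: frames and probes.** A *field* is a string of four symbols of one of the following kinds:

- the *opener* $\mathtt{0000}$;
- a *cell* $\mathtt{01}xy$ with $x,y\in\{\mathtt0,\mathtt1,*\}$;
- a *closer* $\mathtt{10}\mu$ with $\mu\in\{\mathtt{00},\mathtt{01},\mathtt{10},\mathtt0{*},{*}\mathtt0,{*}{*}\}$;
- *junk*, meaning any other element of $\Sigma^4$, such as $\mathtt{1011}$ or $\mathtt{1111}$.

A *frame* is an opener followed by $m\ge1$ cells and a closer. We write it as $(v,w;\mu)$, where $v$ lists the entries $x$ of the cells and $w$ lists the entries $y$. Two frames in a sequence of fields cannot overlap.

A frame without stars is *plain*. Its *content* is $v$ if $\mu=\mathtt{00}$, and $w$ otherwise. The other word is its *scratch*. The following frames are called *probes*:

- **(P1)** a plain frame with dead content;
- **(P2)** a plain frame with one scratch letter replaced by a star;
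- **(P3)** $(w,w;\mathtt0{*})$ and $(w,w;{*}\mathtt0)$, for any binary word $w$;
- **(P4)** $(w,\tau w;\mathtt0{*})$ if $\gamma(w)=1$, and $(w,\tau w;{*}{*})$ if $\gamma(w)=2$.

Let $\mathcal L$ be the set of finite sequences of fields in which every frame is a probe. It is regular and closed under taking contiguous subsequences. Joining two of its elements by a junk field gives another.

**Step 3: the core process.** Take a deterministic automaton for $\mathcal L$ and keep only its reachable accepting states. The labels of its paths are then exactly the elements of $\mathcal L$. Let $\Omega$ be the set of pairs (state, field), and define

$$g_0\big((s,e),(s',e')\big)=\begin{cases}e'&\text{if }s\xrightarrow{e'}s'\text{ is a transition},\\ \mathtt{1111}&\text{otherwise.}\end{cases}$$

The *core process* is $\mathbf e[k]=g_0(\boldsymbol\omega[k-1],\boldsymbol\omega[k])$, with $\boldsymbol\omega$ i.i.d. uniform on $\Omega$. Its patterns of length $n$ are exactly the elements of $\mathcal L$ of that length. Each has probability at least $|\Omega|^{-2n}$.

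**Step 4: embedding the core in noise.** Fix $\ell\ge11$. Take an independent *background* sequence of i.i.d. uniform letters. A *slot* is an interval of length $\ell$ on which a sequence reads

$$\mathtt0^{\ell-6}\,\mathtt1\,\square\square\square\square\,\mathtt1,$$

where the four *data positions* $\square$ hold arbitrary letters. Slots never overlap (Lemma B.4).

To obtain $\mathbf p$, overwrite the data of each background slot, starting at time $k$ say, by $g_0(\boldsymbol\omega[k-\ell],\boldsymbol\omega[k])$. Add a white input. After a delay of $\ell$ steps, this is a $\mathcal P$-generator with memory $3\ell$. We call it $g_{\rm S}$ or $g_{\rm D}$, according to the version of $\tau$.

## 4 ASSUMPTIONS

**Assumption 4.1 (Value set).** *The set $\mathcal P\subset[-1,1]^{n_p}$ is finite, has rational coordinates and affinely spans $\mathbb R^{n_p}$.*

Without the spanning condition $G_1$ would always be singular. The set $\mathcal P$ is fixed, and only the table is given to the algorithm.

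**Assumption 4.2 (Noise).** *The noise $(\mathbf w,\mathbf v)$ is bounded, centered, i.i.d. and independent of $(\mathbf u,\mathbf p)$.*

This assumption is needed only to pass from excitation to learning, for which we use Theorem 5.1 of Anonymous (2027). In our setting it says the following. Suppose the system is minimal and $\rho$-stable, and (2) holds with $b<\log(1/\rho)$. Then the Ho–Kalman estimator, supplied with the Gram matrices and a Hankel basis, has parameter error $\widetilde O(N^{-\zeta})$ at any fixed confidence, where

$$\zeta=\frac12-\frac{b}{2\log(1/\rho)}.\tag{5}$$

## 5 MAIN RESULT

**Theorem 5.1 (Excitation encodes computation).** *Suppose Assumption 4.1 holds and $|\mathcal P|\ge n_p+2$. There is a constant $b_{\mathcal P}\ge0$, equal to $0$ for $\mathcal P=\{-1,0,1\}$, with the following property. From a machine $\mathsf T$ and a rational $\beta>0$, one can compute a number $K_G$ and two $\mathcal P$-generators $g_{\rm S},g_{\rm D}$ with white input such that:*

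1. *If $J(\mathsf T)=\emptyset$, both generators satisfy (2) with $b=b_{\mathcal P}+\beta$.*
2. *If $J(\mathsf T)\ne\emptyset$, some $G_L$ of $g_{\rm S}$ is singular.*
3. *Every $G_L$ of $g_{\rm D}$ is invertible. If $J(\mathsf T)$ is finite, then $b_*<\infty$. Otherwise there is $a>0$ with $\|G_L^{-1}\|_1\ge\exp(e^{aL})$ for infinitely many $L$.*

**Corollary 5.2 (Undecidability).**

1. *For each $\mathcal P$ as in Theorem 5.1, invertibility of all $G_L$ is $\Pi^0_1$-complete, and the property $b_*<\infty$ is $\Sigma^0_2$-complete.*
2. *Let $\mathcal P=\{-1,0,1\}$, $\rho\in(0,1)$ and $\zeta_0\in(0,\frac12)$. No algorithm accepts all generators of kind (a) and rejects all generators of kind (b):*
   - *(a) Condition (2) holds with an exponent (5) of at least $\zeta_0$. Under Assumption 4.2, every minimal $\rho$-stable system is then learned at rate $\widetilde O(N^{-\zeta_0})$.*
   - *(b) Two minimal $\rho$-stable systems of equal order, with different Markov parameters, have almost surely the same noise-free output.*

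**Theorem 5.3 (Switched systems).** *Suppose Assumption 4.1 holds and $|\mathcal P|=n_p+1$. For any $\mathcal P$-generator, with arbitrary dependence between input and scheduling, the following are equivalent:*

1. *$G_L$ is invertible for $L=(n_s+1)2^{n_s}$;*
2. *every $G_L$ is invertible;*
3. *$b_*<\infty$.*

The proofs are in Appendices B and C. For Theorem 5.1, probes (P2) and (P3) force a null function to depend, after rescaling, only on the content of a frame. Probes (P4) and (P1) then impose

$$\varphi(w)=\gamma(w)\varphi(\tau w),\qquad \varphi(w)=0\ \text{ for dead }w.\tag{6}$$

A periodic orbit in version S gives a nonzero solution. Repeated doubling in version D gives an extremely accurate approximate solution. If the machine never signals, the core Gram matrices lose only a constant factor per field. Step 4 spreads this loss over $\ell$ time steps, and a block decomposition converts the spectral bound into a bound in $\|\cdot\|_1$.

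**Discussion of Theorem 5.1.** The two cases compare as follows.

| | Vertices of a simplex | Any larger value set |
|---|---|---|
| Are all $G_L$ invertible? | decidable | $\Pi^0_1$-complete |
| Is $b_*<\infty$? | decidable | $\Sigma^0_2$-complete |
| First singular horizon | at most $(n_s+1)2^{n_s}$ | no computable bound |
| Worst growth of the inverses | at most exponential | doubly exponential |

The second row shows that neither the existence nor the absence of an exponential bound is semidecidable. The third row follows from the first.

Growth faster than doubly exponential is impossible. For a suitable integer $D_0$, the matrix $D_0^LG_L$ has integer entries, and its dimension and trace are $e^{O(L)}$. If it is invertible, its determinant is at least 1. Its least eigenvalue is then at least $\exp(-e^{O(L)})$.

In the ternary case, $\beta$ cannot be replaced by $0$. The diagonal entries of $\Gamma_m$ are at most 1, so either $\Gamma_m=I$ or $\lambda_{\min}(\Gamma_m)<1$. By finite memory, $\Gamma_m^{\otimes j}$ is a principal submatrix of $\Gamma_{j(m+r)}$. Hence, with white input, $b_*=0$ exactly when $\mathbf p$ consists of independent fair signs. This is an equivalence question for probabilistic automata, which is decidable (Tzeng, 1992).

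Appendix D shows that identifiability becomes decidable once the model order is bounded. It also gives versions of the construction with one self-scheduled input and with memory one.

## 6 CONCLUSION AND FUTURE WORK

Outside the switched case, no general procedure can check condition (2), even with complete knowledge of the signal. Replacing (2) by another condition does not help, since no decidable condition characterizes learnability at all orders. A checkable condition must either bound the order or exclude some signals from which learning is possible.

Our tables are large and artificial, and the results say nothing against sufficient conditions for particular signals. We have not treated a prescribed feature map such as Mamba's. In the switched case we decide whether $b_*$ is finite, but not whether it lies below a given threshold. We also leave open whether $b_*$ can be approximated when independent noise is added to the scheduling.

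## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Section 3 specifies the construction, and the appendices contain the proofs.

## A TABLE OF CONSTANTS

| Constant | Meaning | Defined in |
|---|---|---|
| $b_*$ | excitation exponent | Section 2.1 |
| $n_s$ | number of generator states | Section 2.2 |
| $h,\ell$ | lengths of an encoded square and of a slot | Section 3 |
| $\kappa$ | bound on the coefficients of the star | Appendix B.1 |
| $K_\gamma,K_1,c$ | gain bound and core constants | Lemma B.3 |
| $b_{\mathcal P}$ | exponent attached to the value set | Appendix B.3 |

## B TECHNICAL RESULTS AND PROOFS

**Proof overview.** Section B.1 bounds the quadratic forms of the core process. Section B.2 transfers these bounds to $\mathbf p$, and Section B.3 combines them. Throughout, $\langle F^2\rangle$ is the mean of $F^2$ over all star-free words of the relevant length.

### B.1 The core process

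The *orbit* of $w$ is the sequence $w,\tau w,\dots$. It *terminates* if it reaches a dead word. Its *total gain* is then the product of the gains along it.

**Lemma B.1 (Orbits).** *If $j\notin J(\mathsf T)$, every orbit of size $j$ terminates with total gain at most 2. If $j\in J(\mathsf T)$, version S has a periodic orbit of size $j$. In version D every orbit terminates, and for $j\in J(\mathsf T)$ some orbit of size $j$ has total gain $2^{2^j-1}$.*

*Proof.* Within $j-1$ steps, an orbit terminates or its marker reaches the last square. There it terminates or restarts. After a restart it follows the true computation for $j-1$ steps, during which the head stays in the row. It is then in the signal state exactly when $j\in J(\mathsf T)$.

For $j\notin J(\mathsf T)$ there is therefore at most one restart. For $j\in J(\mathsf T)$ the initial configuration is periodic in version S. In version D the counter allows at most $2^j-1$ restarts, and the initial configuration with counter zero attains this number. □

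Fix an integer $\kappa\ge1$ that bounds every $|\alpha_s|$, as well as $1/|\alpha_{\mathtt0}|$ and $1/|\alpha_{\mathtt1}|$. For a frame $y$ containing $n_0$ letters $\mathtt0$ and $n_1$ letters $\mathtt1$, put

$$\chi(y)=\alpha_{\mathtt0}^{n_0}(-\alpha_{\mathtt1})^{n_1}.$$

A completion of a probe is either a plain frame or *broken*, meaning that a cell or the closer has become junk. A probe has at most $q^2$ completions. Let $\nu(x)$ count the stars that $x$ replaces by $\mathtt1$. Multiplying (4) by $\chi(y)$ gives

$$\chi(y)F(y)=\sum_{x\text{ plain}}(-1)^{\nu(x)}\chi(x)F(x)+\chi(y)\sum_{x\text{ broken}}\alpha(x\mid y)F(x).\tag{7}$$

**Lemma B.2 (Test functions).** *Let $\varphi:\{\mathtt0,\mathtt1\}^m\to\mathbb R$ satisfy $\varphi(w)=\gamma(w)\varphi(\tau w)$ whenever $\tau w$ is defined. Define $F$ on $\Sigma^{4(m+2)}$ by $F(x)=\varphi(w)/\chi(x)$ if $x$ is a plain frame with content $w$, and by $F(x)=0$ otherwise. For every $y\in\mathcal L$ with $m+2$ fields,*

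$$|F(y)|\le\kappa^{4(m+2)}\max_{w\text{ dead}}|\varphi(w)|.$$

*Proof.* If $y$ is not a frame, none of its completions is a frame, so $F(y)=0$. Otherwise $y$ is a probe, and the second sum in (7) vanishes.

For (P1), the first sum is $\varphi(w)$ with $w$ dead. For (P2) and (P3), it is $\varphi(w)-\varphi(w)=0$. For (P4) with gain 1, it is $\varphi(w)-\varphi(\tau w)=0$. For gain 2, the plain completions of ${*}{*}$ are $\mathtt{00},\mathtt{01},\mathtt{10}$, so the sum is $\varphi(w)-2\varphi(\tau w)=0$. □

**Lemma B.3 (Lower bound for the core).** *If all orbits terminate, the form $F\mapsto\mathbb E\,F(\mathbf e[1],\dots,\mathbf e[n])^2$ is positive definite for every $n$. If, in addition, all total gains are at most $K_\gamma$, then*

$$\mathbb E\,F(\mathbf e[1],\dots,\mathbf e[n])^2\ge c^n\langle F^2\rangle,\tag{8}$$

*where $c=(|\Omega|K_1)^{-2}$ and $K_1=4\kappa^8(1+q^2)K_\gamma$.*

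*Proof.* Let $\varepsilon$ be the maximum of $|F|$ over the elements of $\mathcal L$ with $n$ fields. Consider sequences $y$ of $n$ fields in which every frame is plain or a probe. Let $d(y)$ be the number of fields in those frames that are not probes. We prove by induction that

$$|F(y)|\le K_1^{d(y)}\varepsilon.\tag{9}$$

If $d(y)=0$, then $y\in\mathcal L$ and (9) holds. Otherwise write $y=y'xy''$, where $x$ is a plain frame with $m$ cells that is not a probe. Put

$$F'(z)=F(y'zy''),\qquad \varepsilon'=K_1^{d(y)-m-2}\varepsilon.$$

Let $z$ be a probe with $m$ cells, or a broken completion of one. Its only opener is its first field, so any frame of $y'zy''$ that meets $z$ starts there. If $z$ is a probe, that frame is $z$. If $z$ is broken, there is no such frame. In both cases the induction hypothesis gives $|F'(z)|\le\varepsilon'$.

Put $\psi=\chi F'$ on plain frames. By (7), the signed sum of $\psi$ over the plain completions of any probe has modulus at most

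$$\eta=(1+q^2)\kappa^{4(m+2)}\varepsilon'.$$

Let $\varphi(w)=\psi(w,w;\mathtt{00})$. At most $m$ probes (P2) and one probe (P3) connect any plain frame with content $w$ to $(w,w;\mathtt{00})$. Its value of $\psi$ is therefore within $(m+1)\eta$ of $\varphi(w)$. Probes (P4) and (P1) now give

$$|\varphi(w)-\gamma(w)\varphi(\tau w)|\le(3m+4)\eta,\qquad |\varphi(w)|\le\eta\ \text{ for dead }w.$$

A terminating orbit contains at most $2^m$ words. Summing along it yields $|\varphi|\le K_\gamma2^m(3m+4)\eta$, and hence $|\psi|\le K_\gamma4^{m+2}\eta$. Thus

$$|F'(x)|\le\kappa^{4(m+2)}|\psi(x)|\le K_1^{m+2}\varepsilon',$$

which proves (9).

All star-free sequences are covered by (9), so $\langle F^2\rangle\le K_1^{2n}\varepsilon^2$. The left side of (8) is at least $|\Omega|^{-2n}\varepsilon^2$, and (8) follows. For fixed $n$ the argument uses only finitely many orbits. Their total gains are bounded, which proves the first assertion. □

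### B.2 From the core to the scheduling

**Lemma B.4 (Slots).** *Distinct slots of a sequence of letters are disjoint. Changing letters at data positions does not change the set of slots.*

*Proof.* Suppose one slot starts inside another, after its first position. Its $\ell-6\ge5$ leading zeros would then cover one of the two fixed ones of the earlier slot, which is impossible.

Changing data preserves every old slot. A new slot would contain a changed position, and would therefore overlap an old slot. □

In particular, every completion of $\mathbf p$ has the same slots as the background.

**Lemma B.5 (Transfer).**

1. *Let $F$ be a multi-affine function of $n$ fields, that is, of $4n$ scheduling values. There is a multi-affine $\widetilde F$ of $n\ell$ scheduling values with the same maximum modulus on star-free words, such that $\widetilde F(\mathbf p[1],\dots,\mathbf p[n\ell])$ is always $0$ or $F(y)$ for some $y\in\mathcal L$.*
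2. *If all core forms are positive definite, then every $\Gamma_L\succ0$. If (8) holds, then*

$$\mathbb E\,F(\mathbf p[1],\dots,\mathbf p[L])^2\ge q^{-2\ell}c^{L/\ell}\langle F^2\rangle.\tag{10}$$

*Proof.* For part 1, define $\widetilde F$ on a concatenation of $n$ slots as $F$ of their data. Set it to zero on the rest of $\Sigma^{n\ell}$. If the background window is not such a concatenation, neither is any completion of the scheduling window, and the value is zero. Otherwise the data form a pattern $y$ of the core process, and (4) gives the value $F(y)$.

For part 2, condition on the event that the $\ell$ background letters before the window are $\mathtt1$ and the $\ell$ letters after it are $\mathtt0$. This event has probability $q^{-2\ell}$ and leaves the background window uniform. Since slots begin with $\mathtt0$ and end with $\mathtt1$, no slot crosses an end of the window.

Condition further on the set $S$ of slots in the window and on all its background letters outside their data positions. By Lemma B.4, these conditions partition $\Sigma^L$ into subcubes whose free coordinates are exactly the data positions.

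Split $S$ into maximal runs of adjacent slots. The data in each run follow the core process, and different runs use disjoint variables $\boldsymbol\omega[k]$. The conditional form is therefore a tensor product of core forms. It is positive definite on the restriction of $F$ to the subcube. Under (8), it is at least $c^{|S|}\ge c^{L/\ell}$ times the mean of $F^2$ on that subcube. Averaging over the subcubes proves both claims. □

The usual comparison of $\|\cdot\|_1$ with the spectral norm loses a factor $2^{L/2}$ in the ternary case. The next lemma replaces it by an arbitrarily small exponential.

**Lemma B.6 (The induced 1-norm).** *Let $\mathcal P=\{-1,0,1\}$ and $\lambda=\lambda_{\min}(\Gamma_L)>0$. Then*

$$\|\Gamma_L^{-1}\|_1\le4^{4\ell}(16e\ell)^{2L/\ell}/\lambda.$$

*Proof.* Let $\mathbf X,\mathbf X'$ be two completions of the scheduling window, obtained by filling its stars with independent fair letters. Define a matrix indexed by $\Sigma^L$ by

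$$\mathcal G(x,x')=2^L\,\mathbb P(\mathbf X=x,\ \mathbf X'=x').$$

By (4), the mean of $F\cdot\mathcal GF$ over $\Sigma^L$ is $\mathbb E\,F(\mathbf p[1],\dots,\mathbf p[L])^2$. The monomials are orthonormal for this mean. Hence $\Gamma_L$ represents $\mathcal G$ in the monomial basis.

*Block structure.* Let $S(x)$ be the set of slots contained in $x$. For a set $S$ of slots, let $D_S$ consist of their data positions and the first and last $\ell$ positions of the window. Define $D_S^+$ in the same way with margins of length $2\ell$. Then $|D_S^+|\le4L/\ell+4\ell$.

Call two words equivalent if they have the same slot set $S$ and agree outside $D_S$. The background window, $\mathbf X$ and $\mathbf X'$ are always equivalent. Thus $\mathcal G$ is block diagonal over the equivalence classes.

We claim that the block containing $x$, indexed by restrictions to $D_S$, depends only on $S=S(x)$ and on $x$ restricted to $D_S^+$.

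First consider its index set. Let $z$ agree with $x$ outside $D_S$. Suppose that, among the intervals of length $\ell$ meeting the margins of length $\ell$, the slots of $z$ are exactly those in $S$. This condition involves only $D_S^+$. It implies that all slots in $S$ survive in $z$, since the others change only in their data. A new slot would avoid the margins, so it would contain a changed data position and overlap a surviving slot. The condition is therefore equivalent to $S(z)=S$.

Now consider the entries. We have

$$\mathcal G(x,x')=\sum_z\mathbb P(\mathbf X=x,\ \mathbf X'=x'\mid\text{background window}=z),$$

where $z$ ranges over the class. Slots crossing an end of the window are determined by the margins of $z$ and the background outside the window. Each summand therefore depends only on $S$ and on the restrictions of $x,x',z$ to $D_S$. This proves the claim.

Inverting block by block gives

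$$\mathcal G^{-1}=\sum_S\Pi_S\,(R_S\otimes I).\tag{11}$$

Here $\Pi_S$ multiplies by the indicator of $S(x)=S$, and $R_S$ acts on the coordinates in $D_S^+$. Each entry of $R_S$ is zero or an entry of $\mathcal G^{-1}$, so its modulus is at most $1/\lambda$.

*Norms in the monomial basis.* On one coordinate, a matrix with a single entry equal to 1 maps each of the functions $1,p$ to $\pm(1\pm p)/2$. Its induced 1-norm is 1. This norm is multiplicative under tensor products, so

$$\|R_S\otimes I\|_1\le4^{|D_S^+|}/\lambda.$$

Let $N_\ell$ be the number of families of disjoint intervals of length $\ell$ in the window. Then

$$N_\ell\le\sum_{j\le L/\ell}\binom Lj\le(e\ell)^{L/\ell}.$$

Requiring every interval of such a family to be a slot fixes certain letters. The corresponding projector therefore has norm 1. By inclusion–exclusion and Lemma B.4, $\Pi_S$ is a signed sum of at most $N_\ell$ such projectors. The sum (11) has at most $N_\ell$ terms. Consequently

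$$\|\Gamma_L^{-1}\|_1\le N_\ell^2\,4^{4L/\ell+4\ell}/\lambda,$$

which gives the stated bound. □

### B.3 Proofs of the main statements

*Proof of Theorem 5.1.* Compute the constant $c$ of Lemma B.3 with $K_\gamma=2$, taking the smaller value for the two versions. Choose $\ell\ge11$ with $(48\ell)^2/c\le(1+\beta)^\ell$, and put $K_G=q^{10\ell}$. These choices do not require knowledge of $J(\mathsf T)$.

*Part 1.* If $J(\mathsf T)=\emptyset$, Lemmas B.1, B.3 and B.5 give (10). Let $\sigma\in(0,1]$ be the least eigenvalue of

$$\frac1q\sum_{s\in\Sigma}\begin{bmatrix}1\\s\end{bmatrix}\begin{bmatrix}1\\s\end{bmatrix}^T.$$

Then $\langle F_\theta^2\rangle\ge\sigma^L\|\theta\|_2^2$. Since $\Gamma_L$ has dimension $q^L$,

$$\|\Gamma_L^{-1}\|_1\le q^{2\ell}(\sqrt q/\sigma)^Lc^{-L/\ell}.\tag{12}$$

By (3), this proves the claim with $b_{\mathcal P}=\log(\sqrt q/\sigma)$. In the ternary case $\sigma=1$, and Lemma B.6 gives instead

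$$\|\Gamma_L^{-1}\|_1\le4^{5\ell}\big((16e\ell)^2/c\big)^{L/\ell}\le K_Ge^{\beta L}.$$

*Part 2.* Let $j\in J(\mathsf T)$ and $m=hj$. In version S, let $\varphi$ be the indicator of the words whose orbit does not terminate. It satisfies (6), and it is nonzero by Lemma B.1. Lemmas B.2 and B.5 produce a nonzero $\widetilde F$ that vanishes almost surely. Hence $\Gamma_{\ell(m+2)}$ is singular.

*Part 3.* All orbits of version D terminate, so Lemmas B.3 and B.5 show that every $G_L$ is invertible. If $J(\mathsf T)$ is finite, the total gains are bounded by Lemma B.1. Then (12) holds with some positive constant in place of $c$, and $b_*<\infty$.

Now let $j\in J(\mathsf T)$, $m=hj$ and $L=\ell(m+2)$. Let $\varphi(w)$ be the total gain of the orbit of $w$, which equals 1 on dead words. Lemmas B.1, B.2 and B.5 give a function $\widetilde F$ with

$$|\widetilde F(\mathbf p[1],\dots,\mathbf p[L])|\le\kappa^{4(m+2)},\qquad \max_{\Sigma^L}|\widetilde F|\ge\kappa^{-4(m+2)}2^{2^j-1}.$$

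Its $q^L$ monomials are bounded by 1, so its coefficient vector has Euclidean norm at least $q^{-L/2}\max_{\Sigma^L}|\widetilde F|$. Therefore

$$\|G_L^{-1}\|_1\ge\lambda_{\min}(\Gamma_L)^{-1}\ge q^{-L}\kappa^{-16(m+2)}4^{2^j-1}.$$

As $L$ is an affine function of $j$, the last assertion follows. □

*Proof of Corollary 5.2.* Each $G_L$ is computable, so invertibility of all of them is $\Pi^0_1$. The property $b_*<\infty$ says that for some integer $K$ and all $L$, the matrix $G_L$ is invertible and $\|G_L^{-1}\|_1\le K^L$. It is therefore $\Sigma^0_2$.

Emptiness of a computably enumerable set is $\Pi^0_1$-complete, and finiteness is $\Sigma^0_2$-complete (Soare, 1987). Let $\mathsf T$ enumerate such a set and signal once for each new element. Theorem 5.1 then proves part 1.

For part 2, choose a rational $\beta$ with $0<\beta\le(1-2\zeta_0)\log(1/\rho)$. If $J(\mathsf T)=\emptyset$, then $g_{\rm S}$ is of kind (a).

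Otherwise some $\Gamma_L$ with $L\ge2$ has a nonzero null vector. Take its entries as the Markov parameters of length $L$, and set all other Markov parameters to zero. A delay line storing the regressors realizes these parameters. Reduce it to a minimal realization $(A,B,C,0)$, which is span-reachable and observable (Petreczky et al., 2016).

These two properties imply that $A_v=A_{v_1}\cdots A_{v_{|v|}}$ vanishes whenever $|v|\ge L$. Thus

$$P=\sum_{v\in Q^*}(q/\rho)^{2|v|}A_v^TA_v$$

is a finite sum, with $P\succeq I$ and $A_i^TPA_i\preceq(\rho/q)^2P$. The triangle inequality in the norm defined by $P$ shows that the system is $\rho$-stable.

Its noise-free output vanishes almost surely. The same holds for $(A,B,-C,0)$, which has the opposite Markov parameters. So $g_{\rm S}$ is of kind (b). An algorithm separating the two kinds would decide whether $J(\mathsf T)$ is empty. □

## C SWITCHED SYSTEMS

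*Proof of Theorem 5.3.* Call the points of $\mathcal P$ *modes*. Regard $e\in\Xi^{r+1}$ as an edge from its last $r$ symbols, $e^+$, to its first $r$ symbols, $e^-$. Paths thus run backward in time. Each edge carries a mode and an input $u(e)$. Every path can be continued, and every path of length $L$ has probability $|\Xi|^{-L-r}$.

The indicators of the modes are an invertible linear transform of $(1,p)$. After a change of coefficients whose norm and inverse norm are $e^{O(L)}$, the value of $\Theta_L\mathbf Z_L$ on a path $e_1\cdots e_L$ with modes $a_1\cdots a_L$ is

$$\sum_{m=1}^LM_{a_1\cdots a_m}u(e_m).\tag{13}$$

For $S\subseteq\Xi^r$ and a mode $a$, let $E(S,a)$ be the set of edges of mode $a$ with $e^+\in S$. Let $Sa$ be the set of their ends $e^-$. For a mode word $w=a_1\cdots a_m$, put $S_w=(\Xi^r)a_1\cdots a_m$.

A triple $(\psi,M,\psi')\in\mathbb R^S\times\mathbb R^{1\times n_u}\times\mathbb R^{Sa}$ is an *$a$-step* if

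$$\psi'(e^-)=\psi(e^+)+Mu(e)\qquad\text{for all }e\in E(S,a).\tag{14}$$

Put $V_S^0=\{0\}$. Let $V_S^{j+1}$ be the space of $\psi\in\mathbb R^S$ that admit, for every $a$, an $a$-step with $\psi'\in V_{Sa}^j$. These spaces increase with $j$, and their total dimension is at most $j_*=n_s2^{n_s}$. Hence $V_S=V_S^{j_*}$ is a fixed point of the recursion. Consider the following condition.

**(N)** For some $w$ and $a$, there is an $a$-step $(0,M,\psi')$ from $S_w$ with $M\ne0$ and $\psi'\in V_{S_{wa}}$.

*If (N) holds, statement 1 fails.* There are at most $2^{n_s}$ sets $S_w$, so we may take $|w|<2^{n_s}$. Set $M_{wa}=M$. For $1\le|v|\le j_*$, choose $M_{wav}$ recursively from steps that lead from $\psi'$ into $V_{S_{wav}}^{j_*-|v|}$. Set all other coefficients to zero.

On a path whose modes begin with $wa$, equation (14) shows that the partial sums of (13) follow these steps. They therefore end at zero. On all other paths every term is zero. Thus $G_L$ is singular for every $L\ge|w|+1+j_*$, and in particular for $L=(n_s+1)2^{n_s}$.

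*If (N) fails, statement 3 holds.* Fix coefficients, and let $\varepsilon$ be the largest modulus of (13) over paths of length $L$. For $|w|\le L$ and $s\in S_w$, choose a path with modes $w$ ending at $s$. Let $\psi_w(s)$ be its partial sum.

Two such paths have a common continuation, so their partial sums differ by at most $2\varepsilon$. Hence $(\psi_w,M_{wa},\psi_{wa})$ satisfies (14) up to $2\varepsilon$. Moreover, $\psi_w=0$ for the empty word, and $\|\psi_w\|_\infty\le\varepsilon$ when $|w|=L$.

A vector that violates a fixed finite homogeneous linear system by at most $\eta$ lies within $K\eta$ of a solution. We apply this to finitely many systems, with a common $K$ independent of $L$. Put $\delta_w=\operatorname{dist}(\psi_w,V_{S_w})$. The system that defines the fixed point gives

$$\delta_w\le K\big(\varepsilon+\max_a\delta_{wa}\big).$$

Downward induction on $|w|$ yields $\delta_w\le e^{O(L)}\varepsilon$.

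Since (N) fails, the system consisting of $\psi=0$, (14) and $\psi'\in V_{S_{wa}}$ has only the zero solution. Therefore

$$\|M_{wa}\|_\infty+\|\psi_{wa}\|_\infty\le K\big(\|\psi_w\|_\infty+\varepsilon+\delta_{wa}\big).$$

Upward induction yields $\max_w\|M_w\|_\infty\le e^{O(L)}\varepsilon$. The mean square of (13) is at least $|\Xi|^{-L-r}\varepsilon^2$, and $G_L$ has dimension $e^{O(L)}$. Hence $G_L\succ0$ and $\|G_L^{-1}\|_1\le e^{O(L)}$.

We have shown that 1 implies 3. The implications from 3 to 2 and from 2 to 1 are immediate. □

## D VARIANTS

### D.1 One self-scheduled input

In the ternary case, multiply the white input by $(2+\mathbf p[k])/3$. Then $\mathbf p[k]=\phi(\mathbf u[k])$ with $\phi(u)=3|u|-2$. System (1) becomes a selective SSM with one scalar input and a fixed feature map.

The matrix $G_L$ stays block diagonal. The form in (3) acquires the weight $(2+\mathbf p[1])^2/9\in[1/9,1]$, so all spectral bounds change by at most a factor of 9. The weight depends only on a position in the margin. It can therefore be inserted in the definition of $\mathcal G$ without affecting the block structure in Lemma B.6. Thus Theorem 5.1 and Corollary 5.2 hold for this class, with $9K_G$ in place of $K_G$.

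### D.2 Memory one

Use the ternary core process directly, with white input. Let the scheduling vector consist of the 15 nonconstant multi-affine monomials in the four values of $\mathbf e[k]$. Then $\Gamma_n$ is the core form. Lemmas B.1–B.3 show that invertibility of all $G_L$ is undecidable already for $n_p=15$ and $r=1$.

### D.3 Bounded model order

Call two $\rho$-stable systems *confusable* if they have different Markov parameters and almost surely equal noise-free outputs.

**Proposition D.1.** *Given a generator, a rational $\rho\in(0,1)$ and an integer $n$, one can decide whether a confusable pair of order at most $n$ exists. For $\mathcal P=\{-1,0,1\}$ and fixed $\rho$, the least order of such a pair, when one exists, has no computable bound in terms of the generator.*

*Proof.* Pad both systems to order $n$, and use the graph of Appendix C. We claim that their outputs agree exactly when there are nonempty affine subspaces $X_s\subseteq\mathbb R^{2n}$, $s\in\Xi^r$, with two properties for every edge $e$:

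- the joint state update maps $X_{e^-}$ into $X_{e^+}$;
- the output difference vanishes on $X_{e^-}$.

Suppose the outputs agree almost surely. By continuity and full support of the innovations, they agree for every innovation sequence. Take $X_s$ to be the affine hull of the stationary joint states over all pasts ending in $s$. Conversely, given such subspaces, start inside them in the remote past. Contraction shows that the stationary state lies in them too. This proves the claim.

The difference system has order $2n$, so equality of the Markov parameters is determined by words of length at most $2n+1$. Stability is a semialgebraic condition. Existence of a confusable pair is therefore a first-order sentence over the reals with rational coefficients. Such sentences are decidable (Tarski, 1951).

For the second assertion, take $g_{\rm S}$ with $\beta<\log(1/\rho)$. If $J(\mathsf T)\ne\emptyset$, a confusable pair exists by the proof of Corollary 5.2. If $J(\mathsf T)=\emptyset$, equality of outputs implies

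$$\|\Theta_L-\Theta_L'\|_2^2\le K_Ge^{\beta L}\,O(\rho^{2L})\longrightarrow0,$$

so no confusable pair exists. A computable bound on the least order, combined with the first assertion, would decide whether $J(\mathsf T)$ is empty. □
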